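# One Dependent Noise Variable Makes Cascade Process Optimization Superpolynomially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascade process, each stage passes its noisy output to the next. Known regret bounds for Bayesian optimization of such processes grow exponentially with the number of stages $N$. In this paper, we ask how far this dependence can be improved. For independent uniform noise, polynomially many runs suffice. We show that this fails as soon as the magnitude of a single noise variable depends on earlier noise, even though the noise law is known, every noise variable has conditional mean zero, and every output is observed. For Matérn kernels, $e^{\Omega(N)}$ runs are then necessary. Our main result is a lower bound of $e^{\Omega(\sqrt N)}$ runs in fixed dimension, for the Gaussian kernel with polynomially bounded norm and even for a fixed kernel of finite rank. The hard process uses its own noise to mask a secret while it compares the secret with the controls. In addition, we extend the lower bounds to suspension with reusable stocks and, with a smaller exponent, to the Gaussian kernel with a fixed norm bound.

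## 1 Introduction

Many products are made in a long sequence of steps, each of which works on the result of the step before. The disturbances of different steps need not be independent. For example, a disturbance early in a production run can change the variability of a later step without changing its mean.

Kusakawa et al. (2021) formulated Bayesian optimization (BO) for such *cascade processes*, with each stage function in a reproducing kernel Hilbert space (RKHS). Their regret bound for the expected final output (their Appendix D.2) contains a factor $C^N$, where $C>1+L_f$ and $L_f$ is the Lipschitz constant of a stage. They assume independent noise. However, the proof of that bound only needs bounded noise with conditional mean zero, which is the usual assumption in the analysis of kernel bandits.

In this study, we show that the factor $C^N$ cannot be replaced by any polynomial in this generality. Our hard noise laws depart from independence in exactly one variable. The table gives the worst-case number of runs needed for a small constant accuracy when each noise variable is uniformly distributed.

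| Kernel | Independent noise | One dependent variable |
|---|---|---|
| Matérn (sufficiently smooth, fixed noise amplitude) | $N^{O(1)}$ | $e^{\Theta(N)}$ |
| Gaussian (norm $N^{O(1)}$), or a fixed finite-rank kernel | $N^{O(1)}$ | between $e^{\Omega(\sqrt N)}$ and $e^{O(N)}$ |

The lower bound in the second row is the main contribution. These kernels have no room for exponentially many narrow bumps, on which lower bounds in BO usually rely. In our construction, each stage has at most one unknown bit. The bound is information-theoretic and uses no computational assumption.

**Related Studies.** Upper bounds that are exponential in depth also appear in model-based reinforcement learning (Curi et al., 2020), causal BO (Sussex et al., 2023), and grey-box BO (Xu et al., 2023). On the other hand, Kakade et al. (2020) obtained regret polynomial in the horizon for RKHS dynamics with independent Gaussian noise. Our upper bound for independent noise adapts their idea and is included for comparison.

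The closest lower bounds are those of Li and Scarlett (2024), who proved exponential dependence on depth for noise-free Matérn networks. Their bounds do not cover Gaussian or finite-rank kernels. Moreover, by Theorem 4.1, they do not survive independent uniform noise of fixed amplitude when the kernel is smooth enough. We know of no earlier superpolynomial lower bound in the depth for fixed finite-dimensional features with bounded, observed outputs and a known additive noise law.

Several tools are borrowed. The bump argument is standard (Bull, 2011), and negative moments of the distance between two trajectories are a classical tool for random dynamics (Baxendale and Stroock, 1988). Masking an iterated product with random group elements comes from secure computation (Kilian, 1988; Bar-Ilan and Beaver, 1989). Rounding by an iterated sine map was used to simulate machines by Graça et al. (2005). The difficulty in our setting is that masks can only be *added* to the outputs, the noise knows neither the controls nor the secret, and the optimizer sees the entire state.

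## 2 Preliminaries

### 2.1 Cascade Process Optimization

A *run* of an $N$-stage process starts from $y^{(0)}=0$ and produces
$$y^{(n)}=f^{(n)}(y^{(n-1)},x^{(n)})+\epsilon^{(n)},\qquad n=1,\dots,N.$$
Here $x^{(n)}\in\mathcal X=[-1,1]^D$ is the control. The output $y^{(n)}$ lies in $\mathbb R^M$ for $n<N$, and $y^{(N)}$ is a scalar. For $x=(x^{(1)},\dots,x^{(N)})$, the objective is $G(x)=\mathbb E[y^{(N)}]$.

An algorithm may be randomized and may choose each control after seeing all earlier outputs. After $T$ runs, it returns $\hat x$ and incurs the regret
$$r_T=\max_xG(x)-G(\hat x).$$

**Regularity Assumptions.** Let $\mathcal Y=[-2,2]^M$, and let $k$ be a kernel with $k(z,z)\le1$ on $\mathcal Y\times\mathcal X$. We call a process *regular* if the following hold:

- **(R1)** Each coordinate $f_m^{(n)}$ has RKHS norm at most $B$.
- **(R2)** For $n\ge2$, each $f_m^{(n)}$ is $L_f$-Lipschitz on $\mathcal Y\times\mathcal X$ in the $L_1$-distance.
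- **(R3)** For all controls, every output coordinate lies in $[-2,2]$ almost surely.

The Gaussian kernel is $k(z,z')=\exp(-\|z-z'\|^2/2)$.

### 2.2 Noise Models

The vector $(\epsilon^{(1)},\dots,\epsilon^{(N)})$ is drawn afresh in each run. Its joint law is known to the algorithm and depends neither on the controls nor on the stage functions. Throughout, each coordinate $\epsilon_m^{(n)}$ is marginally uniform on $[-A_m^{(n)},A_m^{(n)}]$, with *amplitude* $A_m^{(n)}\in[A_{\min},1]$. We distinguish three models:

- The noise is *independent* if all coordinates are mutually independent.
- It is *almost independent* if all coordinates but one are mutually independent, and the remaining one has the form $S\psi$. Here $S$ is a fair random sign, and $\psi$ is a function of the noise of earlier stages and of an auxiliary variable. The sign, the auxiliary variable, and the other coordinates are mutually independent.
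- It is *centered* if $\mathbb E[\epsilon^{(n)}\mid\epsilon^{(1)},\dots,\epsilon^{(n-1)}]=0$ for every $n$.

The first two models are special cases of the third.

We write $e(t)=\exp(2\pi\mathrm it)$, and $\langle t\rangle\in[-1/2,1/2)$ denotes the representative of $t$ modulo $1$. Positive constants $c$ and $C$ do not depend on $N$ or $T$ and may change from line to line.

## 3 Proposed Construction

In both constructions, the dependent noise variable predicts the state from the earlier noise. The last stage rewards a deviation from this prediction.

### 3.1 Construction for Matérn Kernels

Let $M=1$, $L_f>2$, and $L=\min\{L_f,3\}$. The unknown function $f^{(1)}$ is a small bump. The other stages ignore their controls:
$$f^{(n)}(y)=\frac{L\sin2\pi y}{2\pi}\quad(2\le n\le N-2),\qquad f^{(N-1)}(y)=\frac{\cos2\pi y}{2\pi},\qquad f^{(N)}(y)=-\frac{\sin2\pi y}{2\pi}.$$
For $n\ne N-1$, the variables $\epsilon^{(n)}$ are independent with amplitude $1/2$. Let $\bar y^{(n)}$ be the trajectory that this noise would produce if $f^{(1)}$ were zero, and set
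$$\epsilon^{(N-1)}=S\,\langle\bar y^{(N-2)}\rangle.$$
This variable is also uniform on $[-1/2,1/2]$.

Outside the bump, the prediction $\bar y$ is exact. At the center of the bump, the middle stages amplify an exponentially small difference until the prediction fails.

### 3.2 Construction for the Gaussian Kernel

We now replace the bump by a secret $\theta\in\{\pm1\}^K$. The controls produce a guess $v\in\{\pm1\}^K$. Let
$$a_i=\frac{1+v_i\theta_i}{2}\in\{0,1\},\qquad w=w(v,\theta)=\sum_{i=1}^Ka_i.$$
The process should reward $w=K$, while a typical wrong guess should reveal almost nothing about $w$.

Let $q\ge4$ be a power of two, $K=q-2$, and $Q=2^q-1$. Since $2^q\equiv1\pmod Q$, exponents of $2$ in $\mathbb Z_Q$ can be read modulo $q$. The noise supplies independent uniform masks $c_i\in\mathbb Z_q$ and $d_i\in\mathbb Z_Q$.

In a first pass, the process computes
$$o_i=a_i+c_i\in\mathbb Z_q,\qquad \ell_0=2^{o_1+\dots+o_K}\in\mathbb Z_Q.\tag{1}$$
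In a second pass, it computes, for $i=1,\dots,K$,
$$\ell_i'=2^{-o_i}\ell_{i-1},\qquad \ell_i=\ell_i'+(a_i\ell_i'+d_i).\tag{2}$$
Each use of the secret has the form "$a_i$ times an observed number, plus a fresh mask". One stage with a tiny unknown coefficient, followed by $O(q)$ known stages, can carry out such an operation.

Because $1+a_i=2^{a_i}$, (2) says that $\ell_i=2^{-c_i}\ell_{i-1}+d_i$. Therefore,
$$\ell_K=2^w+\lambda,\qquad \lambda=\sum_{i=1}^K2^{-(c_{i+1}+\dots+c_K)}d_i.\tag{3}$$
The key point is that $\lambda$ is a function of the noise alone. It is uniform on $\mathbb Z_Q$. We define the dependent variable as
$$\epsilon^*=S\,\langle\lambda/Q+U\rangle,\qquad U\sim\mathrm{Unif}[-1/6,1/6].\tag{4}$$
Since $3$ divides $Q$, $\epsilon^*$ is uniform on $[-1/2,1/2]$.

The final output is $\sin(2\pi\ell_K/Q)\cos(2\pi\epsilon^*)$. Both its mean and the information that $\epsilon^*$ carries about $\theta$ are controlled by the offset $2^w/Q$. This offset is about $1/4$ for the correct guess. In contrast, for every fixed guess $v$,
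$$2^{-K}\sum_\theta\frac{2^{w(v,\theta)}}{Q}=\frac{(3/2)^K}{Q}\le(3/4)^q.\tag{5}$$
Appendix C implements (1)–(4) with $O(q^2)$ smooth stages and $11$ outputs per stage.

## 4 Theoretical Results

First, we give the upper bounds used for comparison. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+A_{\min}^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points in $\mathcal Y\times\mathcal X$.

**Theorem 4.1.** *Let $T\ge2$ and $\beta^{1/2}=B+\sqrt{2\gamma_T+2\log(NMT)}$. There is an algorithm such that, for every regular process,*
$$\mathbb E[r_T]\le8\,\Gamma NM\sqrt{\beta\gamma_T/T}+4/T,$$
*where $\Gamma=\max\{1,ML_f\}^N$ for centered noise and $\Gamma=1$ for independent noise.*

For Gaussian and finite-rank kernels in fixed dimension, $\gamma_T$ is polynomial in $\log(T/A_{\min})$ (Appendix A). Thus, under independent noise, accuracy $\xi$ requires a number of runs polynomial in $N$, $B$, $1/\xi$, and $\log(1/A_{\min})$.

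For the Matérn kernel with smoothness $\nu$ and fixed $A_{\min}$, we have $\gamma_T=\tilde O(T^{(M+D)/(2\nu+M+D)})$ (Vakili et al., 2021). Polynomially many runs then suffice if $2\nu>M+D$.

The next two theorems show that one dependent variable destroys these conclusions.

**Theorem 4.2.** *Let $k$ be a Matérn kernel with $\nu>0$, and let $M=1$, $D\ge1$, and $L_f>2$. There are constants $B,c,\xi_0>0$ such that the following holds for all large $N$. There is an almost independent noise law, with all amplitudes equal to $1/2$, under which every algorithm with $T\le e^{cN}$ has $\mathbb E[r_T]\ge\xi_0$ on some regular process.*

Hence, for $2\nu>D+1$, the worst-case number of runs under centered noise of fixed amplitude is $e^{\Theta(N)}$. Only the base of the exponential factor can be improved.

**Theorem 4.3.** *Let $k$ be the Gaussian kernel, and let $M=11$, $D=1$, and $B=N^{12}$. There are absolute constants $c,L_f>0$ such that the following holds for all large $N$. There is an almost independent noise law, with $A_{\min}\ge e^{-N^2}$, under which every algorithm with*
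$$T\le e^{c\sqrt N}$$
*has $\mathbb E[r_T]\ge1/3$ on some regular process. The same holds for a finite-rank kernel and a norm bound $B$ that do not depend on $N$.*

If this noise law is replaced by the product of its marginals, Theorem 4.1 applies, and $N^{O(1)}$ runs suffice for the whole class. The dependence is also very weak: any $K=\Theta(\sqrt N)$ of the noise variables are mutually independent. Indeed, a set of $K$ variables that contains $\epsilon^*$ omits the source of some $d_i$, and that mask alone makes $\lambda$ uniform.

## 5 Extensions

**Suspension and stock reuse.** Kusakawa et al. (2021) also allow an intermediate output to be stored as a *stock* and resumed later. We consider the most generous version of this setting. In one *stage evaluation*, the algorithm applies the next stage to $y^{(0)}$ or to any output obtained so far. The new noise is drawn from its conditional law given the noise that produced this stock. Stocks are never consumed.

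**Theorem 5.1.** *Theorems 4.2 and 4.3 remain true in this setting, with $T$ counting stage evaluations.*

**Fixed norm for the Gaussian kernel.** The norm in Theorem 4.3 grows with $N$ because the Gaussian RKHS can only approximate polynomials. This growth can be removed at the price of a smaller exponent.

**Theorem 5.2.** *Let $k$ be the Gaussian kernel, $M=11$, and $\mathcal X=\{-1,1\}$. There are absolute constants $B,L_f,c,\xi_0>0$ such that the following holds for all large $N$. There is an almost independent noise law, with $A_{\min}\ge e^{-N}$, under which every algorithm with at most $e^{cN^{1/8}}$ stage evaluations has expected regret at least $\xi_0$ on some regular process.*

## Conclusion

Bounded noise with conditional mean zero is enough for sublinear regret in a cascade process. We showed that it is not enough for polynomial dependence on the number of stages, even when the noise law is known and the stages belong to a fixed finite-dimensional model. For sufficiently smooth Matérn kernels, exponential dependence is the correct order. For Gaussian and finite-rank kernels, we did not close the gap between $e^{\Omega(\sqrt N)}$ and $e^{O(N)}$.

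# Appendix

In Appendices B–D, we work in the setting of Section 5, and $T$ counts stage evaluations. A run consists of $N$ evaluations, and this factor is absorbed into $c$. Thus, these proofs also give Theorem 5.1.

## A Proof of Theorem 4.1

For each $(n,m)$, let $\mu^{(n)}_{m,t}$ and $\sigma^{(n)}_{m,t}$ be the Gaussian process posterior mean and standard deviation after $t$ runs, computed with noise variance $(A_m^{(n)})^2$.

Centered noise is conditionally $A_m^{(n)}$-sub-Gaussian given the past and the current input. Hence, by Abbasi-Yadkori (2013, Theorem 3.11) and a union bound, the following holds with probability at least $1-1/T$:
$$|f_m^{(n)}-\mu_{m,t}^{(n)}|\le\beta^{1/2}\sigma_{m,t}^{(n)}\quad\text{on }\mathcal Y\times\mathcal X,\text{ for all }n,m\text{ and }t\le T.\tag{6}$$

For candidate stage functions $g$, define $G_g$ using the known noise law and clipping all outputs to $[-2,2]$. By (R3), $G_f=G$. In run $t$, the algorithm maximizes $G_g(x)$ over $x$ and over all $g$ that satisfy (R2) and the intervals (6) at time $t-1$. It plays the maximizer $x_t$, or an arbitrary point if there is no such $g$. Finally, it returns a uniformly chosen $x_t$.

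Suppose that (6) holds at time $t-1$. Then the regret of $x_t$ is at most $G_g(x_t)-G(x_t)$, and $|g_m^{(n)}-f_m^{(n)}|\le2\beta^{1/2}\sigma^{(n)}_{m,t-1}$. Let $z_t^{(n)}$ be the actual input of stage $n$, and put
$$s_{n,m,t}=\min\{1,\sigma^{(n)}_{m,t-1}(z_t^{(n)})/A_m^{(n)}\}.$$
We claim that
$$G_g(x_t)-G(x_t)\le4\Gamma\beta^{1/2}\sum_{n,m}\mathbb E[s_{n,m,t}\mid\text{earlier runs}].\tag{7}$$

For centered noise, drive both processes with the same noise. By (R2), the $L_1$-distances $\delta_n$ between their outputs satisfy
$$\delta_n\le ML_f\delta_{n-1}+\sum_m|g_m^{(n)}-f_m^{(n)}|(z_t^{(n)}).$$
Since $\sigma^{(n)}_{m,t-1}(z_t^{(n)})\le s_{n,m,t}$, (7) follows.

For independent noise, both processes are Markov chains. Shifting a uniform variable of amplitude $A$ by $b$ changes its law by $\min\{1,|b|/(2A)\}$ in total variation. Hence the transitions at $z_t^{(n)}$ differ by at most $\beta^{1/2}\sum_ms_{n,m,t}$. Coupling the chains until they first differ gives (7) with $\Gamma=1$.

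Next, $\min\{1,b\}\le2\log(1+b)$ and the chain rule for determinants give $\sum_ts_{n,m,t}^2\le4\gamma_T$. We sum (7) over $t$ and apply the Cauchy–Schwarz inequality. The failure of (6) adds at most $4/T$ to $\mathbb E[r_T]$. ∎

For the Gaussian kernel, truncate the series of $e^{z^\top z'}$ at degree $p=O(\log(T/A_{\min}))$. This writes $k$ as a kernel of rank at most $(p+1)^{M+D}$ plus a kernel with diagonal at most $A_{\min}^2/T$. Thus,
$$2\gamma_T\le(p+1)^{M+D}\log(1+T/A_{\min}^2)+1.$$
For a finite-rank kernel, the rank replaces $(p+1)^{M+D}$.

## B Proof of Theorem 4.2

We use the construction of Section 3.1. Let $\delta_n=y^{(n)}-\bar y^{(n)}$. Then $\delta_1=f^{(1)}(x^{(1)})$, and for $n\le N-3$,
$$\delta_{n+1}=\frac L\pi\sin(\pi\delta_n)\cos(2\pi\bar y^{(n)}+\pi\delta_n).\tag{8}$$
Given the noise of the stages before $n\le N-2$, the value $\delta_n$ is fixed and $\bar y^{(n)}$ is uniform modulo $1$. Below, $V$ denotes a uniform variable on $[0,1]$.

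**The objective.** Averaging first over $S$ and then over $\bar y^{(N-2)}$ modulo $1$, we obtain
$$G(x)=-\frac1{2\pi}\mathbb E\big[\sin\big(\cos2\pi(V+\delta_{N-2})\big)\cos2\pi V\big]=-\kappa_0\,\mathbb E[\cos2\pi\delta_{N-2}],\tag{9}$$
where $\kappa_0=\mathbb E[\sin(\cos2\pi V)\cos2\pi V]/(2\pi)>0$.

**Amplification.** Since $\mathbb E\log|\cos2\pi V|=-\log2$ and $L>2$, there is $s\in(0,1)$ such that
$$\rho:=\mathbb E|L\cos2\pi V|^{-s}<1.$$
Let $\Delta=\rho^{(N-3)/s}$, and suppose that $\delta_1=\Delta$. For large $N$, (8) gives $0<|\delta_n|\le3/\pi<1$ almost surely for all $n\le N-2$. On this range, $|\sin(\pi\delta)/\pi|^{-s}\le|\delta|^{-s}+C$. Hence,
$$\mathbb E|\delta_{n+1}|^{-s}\le\rho\,\mathbb E|\delta_n|^{-s}+C,$$
and so $\mathbb E|\delta_{N-2}|^{-s}\le1+C/(1-\rho)$.

By Markov's inequality, $c\le|\delta_{N-2}|\le3/\pi$ with probability at least $1/2$. By (9), there is a constant $\xi_0>0$ such that $G(x)\ge-\kappa_0+2\xi_0$ when $\delta_1=\Delta$. When $\delta_1=0$, we have $G(x)=-\kappa_0$.

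**The family of processes.** Fix a smooth function $0\le\phi\le1$, supported in the unit ball, with $\phi(0)=1$. Put $h=\Delta^{1/\nu}$. Choose $J\ge ch^{-D}$ centers $x_j\in\mathcal X$ such that the bumps $\Delta\phi((\cdot-x_j)/h)$ have disjoint supports. Process $j$ uses the $j$-th bump as $f^{(1)}$.

The Matérn RKHS on $\mathbb R^d$ is norm-equivalent to $H^{\nu+d/2}(\mathbb R^d)$ (Wendland, 2005, Corollary 10.13). By scaling, the bumps have bounded norm. The other stages have bounded norm after multiplication by a fixed smooth cutoff equal to one on $\mathcal Y\times\mathcal X$. Conditions (R2) and (R3) are immediate.

Run the algorithm with $f^{(1)}=0$. Its first-stage controls and its answer meet at most $T+1$ supports. If $T+1\le J/2$, some support $j$ is missed with probability at least $1/2$. On this event, the algorithm behaves identically on process $j$ under the same random numbers, and its regret is at least $2\xi_0$. Since $J\ge e^{cN}$ for large $N$, the theorem follows. ∎

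## C Proof of Theorem 4.3

We first write (1)–(4) as a program and then convert the program into a regular process. Throughout, $q=2^r$ is large and $\tau=2^{-q^3}$.

### C.1 The Program

The state consists of real registers $t,u,v$ and complex registers $Z,H,W,W'$, so that $M=11$. Let $\mathcal E$ be the space of functions
$$p_0+p_1\cos2\pi t+p_2\sin2\pi t,$$
where the $p_j$ are real polynomials of degree at most $3$ in the state and the control. An *instruction* is a map whose coordinates lie in $\mathcal E$ and have coefficients bounded by an absolute constant. Registers that are not mentioned are copied. Below, each occurrence of $\epsilon$ denotes a fresh independent noise variable of amplitude $1/2$.

**Lemma C.1.** *Let $\Psi(t)=t-\sin(2\pi t)/(2\pi)$. If $t$ has distance at least $\mu$ from $\frac12+\mathbb Z$, then $O(\log(1/\mu)+\log q)$ iterations of $\Psi$ bring it within $\tau$ of its nearest integer.*

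*Proof.* By symmetry, assume $0\le t<1/2$. Then $0\le\Psi(t)\le t$. While $t\ge1/4$, each iteration multiplies $1/2-t$ by at least $1+2/\pi$. Once $t\le1/4$, we use $\sqrt7\,\Psi(t)\le(\sqrt7\,t)^3$ and $\sqrt7/4<1$. ∎

We use two loops:

- **Round** iterates $t\leftarrow\Psi(t)$.
- **Arg**$(V)$, for a complex register $V$, sets $t\leftarrow0$ and iterates $t\leftarrow t+\mathrm{Im}(Ve(-t))/(2\pi)$. If $V=e(\alpha)$ with $|\alpha|<1/2$, then $\alpha-t$ evolves by $\Psi$, so $t$ tends to $\alpha$.

The number of iterations is fixed by Lemma C.1 with $\mu=2^{-q-1}$, except inside Fetch below, where $\mu=1/4$. In the *ideal execution*, the result of each loop is replaced by its limit. We describe the effect of the following subroutines in the ideal execution.

**Store.** On its $n$-th use, it sets $H\leftarrow H\,(1-t+t\,e(2\cdot4^{-n}))$. Starting from $H=1$, storing bits $b_1,b_2,\dots$ gives $H=e(\sum_n2b_n4^{-n})$.

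**Fetch.** It sets $t\leftarrow(1-\mathrm{Re}\,H)/2$, applies Round, and squares $H$ twice. Here $H=e(b_1/2+\alpha)$ with $0\le\alpha\le1/6$, so the input to Round is within $1/4$ of $b_1$. Hence Fetch returns $t=b_1$ and removes this bit from the queue.

**Power**$(l)$. It repeats $Z\leftarrow(1-t)Z+tZ^2$ exactly $2^l$ times. If $Z=e(\ell/Q)$ and $t$ is a bit, this multiplies $\ell$ by $2^{t2^l}$.

**Mask**$(i,P)$, where $P\in\{q,Q\}$. It is called when $v=v_i$ and $Pu\in\mathbb Z$, and it has three steps:

1. Set $t\leftarrow vu/2$, and then apply the *secret instruction*
$$t\leftarrow2^{-q}\theta_i\,t+\epsilon.$$
2. Set $W\leftarrow e(t)$ and square $W$ exactly $q$ times. Set $t\leftarrow u/2$ and $W\leftarrow We(t)$.
3. Compute $W'\leftarrow W^P$ by squaring and multiplying, and apply Arg$(W')$. Set $t\leftarrow-t/P$ and $W\leftarrow We(t)$.

After step 2, $W=e(a_iu+2^q\epsilon)$. Let $b$ be the integer nearest to $P2^q\epsilon$. Since $Pa_iu\in\mathbb Z$, Arg returns $P2^q\epsilon-b$. Thus Mask returns
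$$W=e(a_iu+b/P).\tag{10}$$
The mask $b$ depends only on $\epsilon$ and is uniform modulo $P$. We call it $c_i$ when $P=q$ and $d_i$ when $P=Q$.

The main program is as follows.

1. **Initialization.** Set $Z\leftarrow e(1/Q)$ and $H\leftarrow1$, and set the other registers to zero.
2. **First pass.** For $i=1,\dots,K$:
   - Apply the *control instruction* $t\leftarrow x/2+\epsilon$, where $x$ is the control of this stage. Define $v_i=\mathrm{sign}(x/2+\epsilon)$.
   - Set $t\leftarrow(1+t)/2$, and apply Round and Store. Set $v\leftarrow2t-1$ and $u\leftarrow1/q$. Apply Mask$(i,q)$.
   - For $l=0,\dots,r-1$, compute $W'\leftarrow W^{2^{r-1-l}}$ and set $t\leftarrow(1-\mathrm{Re}\,W')/2$. Apply Store and Power$(l)$, and set $W\leftarrow W(1-t+t\,e(-2^l/q))$.
3. **Second pass.** For $i=1,\dots,K$:
   - Apply Fetch, set $v\leftarrow2t-1$, and square $Z$.
   - For $l=0,\dots,r-1$, apply Fetch, set $t\leftarrow1-t$, and apply Power$(l)$.
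   - Apply Arg$(Z)$ and set $u\leftarrow t$. Apply Mask$(i,Q)$ and set $Z\leftarrow ZW$.
4. **Output.** Apply the *check instruction* $t\leftarrow0+\epsilon^*$, with $\epsilon^*$ from (4). Output $\mathrm{Im}(Z)\cos2\pi t$.

We call a draw of $\epsilon$ *bad* in two cases: $|x/2+\epsilon|<2^{-q}$ at a control instruction, or $P2^q\epsilon$ is within $2^{-q}$ of $\frac12+\mathbb Z$ at a secret instruction. Given the past, each draw is bad with probability at most $2^{1-q}$.

**Lemma C.2.** *The program has the following properties.*

*(i) It has at most $C_1q^2$ instructions, for an absolute constant $C_1\ge1$.*

*(ii) For all controls and all noise values in $[-1/2,1/2]$, every coordinate stays in $[-1,1]$.*

*(iii) If no draw is bad, each replacement in the ideal execution changes the state by at most $\tau$, and this execution reaches step 4 with $Z=e((2^w+\lambda)/Q)$.*

*Proof.* (i) For each $i$, Mask, Arg, and the rounding of the control take $O(q)$ instructions. The calls to Power take $O(q)$ in total. Bit extraction and Fetch take $O(r^2)$.

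(ii) The complex registers stay in the unit disc, because they are formed from its elements by products and convex combinations. Whenever $t$ is used as a bit, it lies in $[0,1]$, and $\Psi$ preserves this interval. In Arg with $V=|V|e(\alpha)$, $|V|\le1$, and $|\alpha|\le1/2$, the iterate stays between $0$ and $\alpha$. The remaining assignments keep $t,u,v$ in $[-1,1]$ by inspection.

(iii) The absence of bad draws gives the margins required by Lemma C.1 for the control and for Mask. For Arg$(Z)$, the margin is at least $1/(2Q)$, because $Z^Q=1$ and $Q$ is odd.

In the first pass, (10) gives $W=e(o_i/q)$, where we take $0\le o_i<q$. The inner loop extracts the binary digits $o_{i,l}$ of $o_i$, starting with the least significant. It stores them and multiplies the exponent of $Z$ by $2^{o_i}$. This yields (1).

In the second pass, $1+\sum_l(1-o_{i,l})2^l=q-o_i$. Hence $Z=e(\ell_i'/Q)$ when Arg is called. By (10), the last multiplication gives $Z=e(\ell_i/Q)$, as in (2). Now apply (3). ∎

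### C.2 Conversion into a Regular Process

**Lemma C.3.** *For each coordinate $F$ of an instruction, there is a function $f$ with Gaussian RKHS norm at most $Cq^{23}$ such that $f-F$ and its first derivatives are bounded by $\tau$ on $\mathcal Y\times\mathcal X$.*

*Proof.* Convolution with a Gaussian maps $p(z)e^{\mathrm i\omega^\top z}$ to $\tilde p(z)e^{\mathrm i\omega^\top z}$, where the top-degree part of $\tilde p$ is a nonzero multiple of that of $p$. It is therefore a linear bijection of $\mathcal E$. Thus,
$$F=\int_{\mathbb R^{12}}k(\cdot,z)h(z)\,dz\qquad\text{with}\quad|h(z)|\le C(1+\|z\|)^3.$$
Define $f$ by restricting the integral to $\|z\|\le R=2q^{3/2}$. Since $k(\cdot,z)$ has norm one, $f$ has norm at most $CR^{15}$. On $\mathcal Y\times\mathcal X$, the omitted part and its first derivatives are at most $Ce^{-R^2/4}\le\tau$. ∎

Given $N$, let $q$ be the largest power of two with $C_1q^2\le N$, so that $q=\Theta(\sqrt N)$. We define process $\theta$ as follows:

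- Replace each coordinate of each instruction by its approximation from Lemma C.3.
- Prepend zero maps to obtain exactly $N$ stages.
- Give independent noise of amplitude $\tau$ to every coordinate that has no noise so far.

This noise law is almost independent and does not depend on $\theta$. The stage functions depend on $\theta$ only in the coordinate $t$ of the secret instructions. Conditions (R1) and (R2) hold with $B=N^{12}$ and an absolute constant $L_f$.

For the finite-rank version, let $(\varphi_j)$ be a basis of $\mathcal E$, and take $k(z,z')=c\sum_j\varphi_j(z)\varphi_j(z')$. The instructions then have bounded norm and need no approximation. The rest of the proof is the same for both kernels.

On $\mathcal Y$, all instructions are $\Lambda$-Lipschitz in the maximum norm, for an absolute constant $\Lambda\ge1$. The approximation, the small noise, and the ideal replacements each contribute at most $\tau$ per instruction. By induction, the accumulated error is at most
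$$3C_1q^2\,\Lambda^{C_1q^2}\,2^{-q^3}\le2^{-q}.\tag{11}$$
Hence the process always stays within $2^{-q}$ of the program, and Lemma C.2(ii) gives (R3). If no draw is bad, it also stays within $2^{-q}$ of the ideal execution.

### C.3 The Lower Bound

We need two more lemmas. Let $G_\theta$ be the objective of process $\theta$.

**Lemma C.4.** *For large $q$, $\max_xG_\theta(x)\ge0.4$ for every $\theta$. Moreover, $2^{-K}\sum_\theta G_\theta(x)\le C(3/4)^q$ for every $x$.*

*Proof.* A run contains a bad draw with probability $O(q2^{-q})$. Otherwise, by Lemma C.2(iii) and (11), its output is within $2^{-q}$ of
$$\sin\big(2\pi(2^w+\lambda)/Q\big)\cos\big(2\pi(\lambda/Q+U)\big).$$
For fixed $x$, the guess $v$, the variable $\lambda$, and $U$ are independent. Averaging over $\lambda$ and $U$ gives
$$G_\theta(x)=\kappa\,\mathbb E\big[\sin(2\pi2^{w(v,\theta)}/Q)\big]+O(q2^{-q}),$$
where $\kappa=\frac12\mathbb E\cos2\pi U=3\sqrt3/(4\pi)>0.41$.

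If the $i$-th control instruction receives $\theta_i$ for every $i$, then $v=\theta$ almost surely. Since $2^K/Q\to1/4$, the first claim follows. The second claim follows from $\sin b\le b$ for $b\ge0$ and from (5), because the law of $v$ does not depend on $\theta$. ∎

Next, we define a *simulator* that does not know $\theta$. It evaluates stages as the processes do, with two changes:

- At a secret instruction, it returns $t=\epsilon$.
- At the check instruction, it replaces $\epsilon^*$ by $S\langle\alpha+U\rangle$, where $Z=|Z|e(\alpha)$ is read from the input stock. It takes $\alpha=0$ if $Z=0$.

**Lemma C.5.** *Fix an algorithm with $T$ stage evaluations. Let $p_\theta$ be the total variation distance between the laws of its answer on process $\theta$ and on the simulator. Then*
$$2^{-K}\sum_\theta p_\theta\le CT(3/4)^q.$$

*Proof.* Run both interactions with the same internal randomness, and couple the outputs of each evaluation maximally. Stop the coupling when the outputs differ or when process $\theta$ makes a bad draw. After that, continue the two interactions separately.

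Until the coupling stops, both interactions make the same requests, and no stock has a bad draw in its history. We bound the conditional probability of stopping at the next evaluation.

A bad draw has probability at most $2^{1-q}$. The two output laws coincide except at secret and check instructions.

At a secret instruction, the laws differ by a shift of at most $2^{1-q}+\tau$ in a coordinate with independent noise of amplitude $1/2$. Their distance is at most this shift.

At the check instruction, Lemma C.2(iii) and (11) show that $\alpha$ is within $2^{w(v,\theta)}/Q+2^{-q}$ of $\lambda/Q$ modulo $1$. Here $v$ and $\lambda$ belong to the history of the input stock. Since $U$ is uniform on an interval of length $1/3$, the distance between the output laws is at most
$$3\big(2^{w(v,\theta)}/Q+2^{-q}\big).$$

In the absence of bad draws, $v_i$ is the sign of the observed register $t$ after the $i$-th control instruction, because $\tau<2^{-q}$. Use this rule to define $v$ for the stocks of the simulator as well. Summing over evaluations gives
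$$p_\theta\le CT2^{-q}+3\,\mathbb E_{\rm sim}\Big[\sum_{\text{check evaluations}}2^{w(v,\theta)}/Q\Big].$$
The law of the simulated interaction does not depend on $\theta$. Averaging over $\theta$ and applying (5) completes the proof. ∎

*Proof of Theorem 4.3.* Since $|G_\theta|\le2$, we have
$$\mathbb E_\theta[G_\theta(\hat x)]\le\mathbb E_{\rm sim}[G_\theta(\hat x)]+4p_\theta.$$
By Lemmas C.4 and C.5,
$$2^{-K}\sum_\theta\mathbb E_\theta[r_T]\ge0.4-C(T+1)(3/4)^q.$$
Since $q=\Theta(\sqrt N)$, the right-hand side is at least $1/3$ when $T\le e^{c\sqrt N}$ and $N$ is large. Hence some $\theta$ has expected regret at least $1/3$. ∎

## D Proof of Theorem 5.2

The functions $z^\alpha e^{-\|z\|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of the Gaussian RKHS (Steinwart et al., 2006). On $\mathcal X=\{-1,1\}$, the factor $e^{-x^2/2}$ is constant. Hence, for a polynomial $p$ with coefficients $p_\alpha$, the function $p(y,x)e^{-\|y\|^2/2}$ has norm at most
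$$\sqrt e\sum_\alpha|p_\alpha|\sqrt{\alpha!}.\tag{12}$$
A bound on this norm also bounds the Lipschitz constant.

We run the program of Appendix C.1 at a small scale, representing its state $s$ by $y=\tau s$. The noise variables $\epsilon$ and $\epsilon^*$ are multiplied by $\tau$. Let $m=q^3$, and give all other coordinates independent noise of amplitude $\tau^{m+1}$.

**Control, secret, and check instructions.** Apart from its noise, each of these instructions is a linear map $F$. We implement it by the single stage $\tau F(y/\tau,x)e^{-\|y\|^2/2}$, which has bounded norm by (12).

**Other instructions.** Let $F_m$ be the Taylor polynomial of $F$ of degree $m$. For large $q$, it is within $\tau$ of $F$ on $\mathcal Y$. We use the stage
$$y\mapsto\tau^mF_m(y/\tau)\,e^{-\|y\|^2/2},$$
followed by $(m-1)q^3$ doubling stages $y\mapsto2ye^{-\|y\|^2/2}$. The first stage has bounded norm by (12), because $\tau^{m-|\alpha|}\le1$ and $\sum_l(2\pi)^l\sqrt{(l+3)!}/l!<\infty$.

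The doublings restore the scale $\tau$. During these stages $\|y\|=O(\tau)$, so the product of the Gaussian factors is $1-O(q^6\tau^2)$. The small noise contributes $O(\tau^2)$ to $y$.

Thus, each instruction is reproduced with error $O(\tau)$ in $s$, and (11) still holds with a larger constant in front. The secret shift and its noise are scaled equally. Therefore, the proof of Lemma C.5 applies with the simulator scaled in the same way.

**The output.** Finally, we double the result until its scale is $\eta$, a small fixed power of two. The sizes form a geometric sequence, so the product of the Gaussian factors in this step is $1-O(\eta^2)$. The new objective is therefore
$$\eta\Big(\kappa\,\mathbb E\big[\sin(2\pi2^w/Q)\big]+O(q2^{-q})+O(\eta^2)\Big).$$
For sufficiently small $\eta$, the argument of Appendix C.3 gives expected regret at least $\eta/4$ whenever $T\le c(4/3)^q$.

The construction uses $O(q^8)$ stages. Choosing a power of two $q=\Theta(N^{1/8})$ and prepending zero maps proves the theorem. ∎
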